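# The Communication Cost of Adversary Detection in Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that cannot tolerate its adversarial agents may still detect them, so that the normal agents either estimate correctly or raise a flag. The Flag Raising Distributed Estimator achieves this by sending the entire $M$-dimensional parameter over every link. We determine how much communication detection requires when each of $N$ agents estimates only a few components. If $h$ agents are normal and connected, the worst-case cost is $N/h$ bits per link, up to logarithmic factors, for all $h\ge N^{3/4}$. The upper bound holds on every graph and for every $h$, without cryptography or common randomness. The lower bound holds for all randomized protocols, with any number of rounds. When $M$ is proportional to $N$ and the normal agents are connected and globally observable, polylogarithmically many bits therefore suffice, whereas deterministic protocols can need $M$. We also show how to audit an arbitrary computation so that undetected adversaries can do no more than falsify their own measurements.

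## I. Introduction

In power grid state estimation and in the monitoring of physical fields, the dimension of the unknown parameter grows with the network. Distributed estimators remain practical because each agent handles only the few components near it [2], [3].

Protection against adversarial agents appears to destroy this advantage. The Flag Raising Distributed Estimator ($\mathcal{FRDE}$) of Chen, Kar, and Moura [1] guarantees consistency or detection for any number of adversaries, provided that the normal agents are connected and globally observable. Its agents compare estimates of the *whole* parameter with their neighbors. If they compare only the components they share, an adversary can give different values of one component to two normal agents. A normal path joins these two agents, but the agents along it never handle that component. They also do not know which of the many possible paths and components they are supposed to protect.

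How many bits must a link carry for the network to notice such an attack? We show that the answer is governed by the fraction of agents that are normal and connected, and depends only logarithmically on the dimension of the parameter.

### A. Literature Review

Byzantine-tolerant estimators [4], [5] and compilers [12] limit the number of corruptions in terms of the redundancy of the network. The field estimator of [2] uses short messages, but its adversary alters only measurements. Detection filters for consensus [6] use knowledge of the network's structure and dynamics. Validated learning [7] offers a guarantee like that of [1]. It distributes hashes from all agents to all agents, so its cost per link grows with the network.

In cryptography, this type of guarantee is called security with abort [8]. The closest result is due to Bartusek *et al.* [9]. On a complete network with $h$ honest parties, they obtain total communication $\widetilde O(N^2/h)$, and also privacy, under a lattice assumption. They prove that each party must contact $\Omega(N/h)$ others, since it could otherwise be surrounded by adversaries. That argument gives no bound per link, and it does not apply when the normal agents are known to be connected. Secure aggregation [10] achieves low congestion using hash functions, keys, and a trusted base station. Distributed interactive proofs [11] use short messages but assume that all verifying agents are honest. We allow a sparse graph and a computationally unbounded adversarial majority, and no agent is trusted.

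Our algorithms build on known tools:

- hash trees [13] and repeated hashing with fresh challenges [14];
- polynomial folding [15], including its use by parties who each check one share [16];
- committees formed by volunteering [9];
- arithmetization through routing networks [17].

Our lower bound borrows the idea of removing correlations by conditioning on a random sample [18], and the use of relative entropy to analyze a cheating strategy [19].

### B. Summary of Contributions

Let each agent be interested in at most $k$ components, each quantized to $b$ bits.

1. On every graph, $O(kb)+\widetilde O(kN/h)$ bits per link suffice for any connected set of $h$ normal agents to verify that their estimates agree (Theorem 1).
2. The term $N/h$ is necessary up to logarithmic factors when $h\ge N^{3/4}$ (Theorem 4). This is the main technical result. It holds on graphs of bounded degree on which one bit per link suffices without adversaries.
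3. Under the connectivity and observability condition of [1], the guarantee of $\mathcal{FRDE}$ is attained with $\widetilde O(k^2N/M)$ additional bits per link (Theorem 2). Deterministic protocols can need $M$ bits (Proposition 1).
4. Any computation with $L$ gates per agent can be audited in the time needed to route $\widetilde O(LN/h)$ permutations. The audit reduces undetected Byzantine attacks to attacks on measurements (Theorem 3).

Section II gives the model. Section III presents the algorithm, and Section IV analyzes it. Section V proves the lower bounds, and Section VI lists what remains open.

## II. Background

### A. Notation

The communication graph $G=(V,E)$ is undirected and connected. It has $N$ vertices and maximum degree $d_{\max}$, and $\Omega_n$ is the neighborhood of $n$. A set of agents is *connected* if it induces a connected subgraph. Entropy $\mathsf H$, mutual information $\mathsf I$, and relative entropy $\mathrm{KL}$ are measured in bits. The notation $\widetilde O$ hides factors polylogarithmic in the size parameters and in the inverse error probability.

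### B. Sensing and Communication Model

Agent $n$ measures
$$y_n(t)=H_n\theta^*+w_n(t),\qquad \theta^*\in\mathbb R^M .$$
We write $\overline y_n(t)$ and $\overline w_n(t)$ for averages over times $0,\dots,t$. A set $\mathcal S$ is *globally observable* if $\sum_{n\in\mathcal S}H_n^TH_n$ is invertible.

**Assumption 1.** The noise is independent across agents and i.i.d. over time, with mean zero and covariances $\Sigma_n$. Moreover, $\|H_n\|\le1$, $\|\theta^*\|\le\eta$, and $V$ is globally observable.

**Assumption 2.** Agent $n$ estimates the components in a set $\mathcal I_n$ of size at most $k$, which includes the indices of the nonzero columns of $H_n$. Each set $V_j=\{n:j\in\mathcal I_n\}$ is nonempty and connected.

Assumption 1 follows [1], and Assumption 2 follows [2], [3]. Let $D$ bound the diameters of $G$ and of the subgraphs induced by the $V_j$. One agent of $V_j$ is designated the *owner* of component $j$.

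Communication is synchronous, and bits are sent in slots fixed in advance. Missing or malformed messages are replaced by a default value. Each agent has its own independent coins. As in [1], design parameters are computed before the attack begins. They are all public.

### C. Threat Model

A fixed, unknown set $\mathcal A$ of agents is adversarial, and the other agents are *normal*. Adversaries collude, have unlimited computing power, and send arbitrary messages. They know $G$, $\theta^*$, all measurements, and all messages and coins produced so far. They cannot predict future coins. As in [1], an attack counts as detected once a normal agent raises a flag.

**Definition 1.** In a *certification protocol*, the owner of each component $j$ starts with a $b$-bit value $\xi_j$. Each agent $n$ outputs values $\widehat x_{n,j}$, $j\in\mathcal I_n$, and may raise a flag. Owners output their own values. The protocol is *$(h,\delta)$-secure* if the following hold for all inputs.

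1. If $\mathcal A=\emptyset$, then with probability at least $1-\delta$ no flag is raised and every $\widehat x_{n,j}$ equals $\xi_j$.
2. Fix any attack and any connected set $\mathcal S$ of at least $h$ normal agents. The probability that $\mathcal S$ raises no flag, although two of its members output different values for one component, is at most $\delta$.

The *cost* of the protocol is the largest total number of bits carried by a link.

Broadcasting all values and comparing them between neighbors, in the manner of $\mathcal{FRDE}$, is $(1,0)$-secure and costs $O(Mb)$.

## III. Distributed Estimation and Certification

This section presents the Certified Field Estimation ($\mathcal{CFE}$) algorithm, beginning with its main subroutine. Throughout, fix a breadth-first spanning tree of $G$.

### A. Folding Test

Let $\mathbb F$ be a field of odd prime order $q$, and let $d=2^m$ with $m\ge1$. A *claim* is a pair $(z,v)$ held by an agent, where $z\in\mathbb F\setminus\{0\}$ is fixed in advance and $v\in\mathbb F^a$. A collection of claims *fits degree $d$* if some polynomial $f$, with coefficients in $\mathbb F^a$ and degree less than $d$, satisfies $f(z)=v$ for all of them. The test has $m$ levels, each consisting of three steps.

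*Exchange:* For each claim $(z,v)$, its holder is sent a vector $v'$, which should be $f(-z)$. The holder forms
$$\phi=\Big(\frac{v+v'}2,\ \frac{v-v'}{2z}\Big)\in\mathbb F^{2a}. \tag{1}$$
The delivery of $v'$ depends on the application and need not be trustworthy.

*Challenge:* After the exchange has ended, each agent volunteers with probability $p$, and each volunteer draws a uniform element of $\mathbb F$. These elements travel up the tree, at most $\kappa$ per link. The root pads or truncates them to a list $(c_1,\dots,c_\kappa)$ and broadcasts it. Neighbors then compare their lists. An agent raises a flag if a neighbor's list differs from its own, or if it volunteered and its element is missing.

*Fold:* Each claim is replaced by $(z^2,\Lambda\phi)$, where
$$\Lambda\phi=\Big(\sum_{i=0}^{2a-1}\phi_ic_1^i,\ \dots,\ \sum_{i=0}^{2a-1}\phi_ic_\kappa^i\Big).$$
The dimension $a$ becomes $\kappa$, and $d$ is halved.

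Write $f(X)=f_e(X^2)+Xf_o(X^2)$. Correct values give $\phi=(f_e,f_o)(z^2)$, so the polynomial $\Lambda(f_e,f_o)$ plays the role of $f$ at the next level. After level $m$, the value of one designated claim is broadcast. Each agent compares the value it receives with those of its neighbors and with its own claims, and raises a flag on any mismatch.

With pipelining, a challenge takes $O(D+\kappa)$ rounds and $O(\kappa)$ field elements per link. So does the final comparison.

### B. $\mathcal{CFE}$ Algorithm

*Estimate Update:* Starting from zero, agent $n$ runs the unprotected consensus+innovations recursion
$$x_{n,j}(t+1)=x_{n,j}(t)-\beta\sum_{l\in\Omega_n\cap V_j}\big(x_{n,j}(t)-x_{l,j}(t)\big)+\beta\big[H_n^T(\overline y_n(t)-H_nx_n(t))\big]_j \tag{2}$$
for $j\in\mathcal I_n$, using the values its neighbors report. Entries outside $\mathcal I_n$ are taken to be zero.

*Certification:* At each checkpoint $t_i=2^i$, $i\ge i_0$, the owner of $j$ clips its estimate to $[-\eta,\eta]$ and rounds it to a multiple of $1/(t_i+1)$. The result is $\xi_j$. The owner sends $\xi_j$ over a breadth-first tree of $V_j$, and agent $n$ takes the received value as $\widehat x_{n,j}$.

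Number the components from $0$ in the order in which a depth-first tour of the spanning tree of $G$ first reaches their owners. Append zero components until there are $d=2^m\ge2$ of them. Let $\zeta\in\mathbb F$ have order $d$, and put $z_j=\zeta^{\mathrm{rev}(j)}$, where $\mathrm{rev}$ reverses the $m$ binary digits of $j$. The agents encode their values injectively as vectors of $a=\lceil b/\lfloor\log_2q\rfloor\rceil$ field elements. They then run the folding test on the claims $(z_j,\widehat x_{n,j})$.

*Adversary Detection:* In addition to the flags of the folding test, agent $n$ raises a flag if
$$\|\overline y_n(t_i)-H_n\widehat x_n\|>\gamma_{t_i}. \tag{3}$$
Its reported estimate $\widehat x_n(t)$ is the output of the latest completed certification.

### C. Parameter Selection

For a folding test with parameters $h$ and $\delta$, take
$$\lambda=\ln\frac{2m}{\delta},\quad p=\min\Big\{1,\frac\lambda h\Big\},\quad \kappa=\Big\lceil\frac{6\lambda N}h\Big\rceil,\quad q\ge\frac{4m\max\{a,\kappa\}}\delta. \tag{4}$$
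In certification, we use the bound $a\le b$ when choosing $q$. We also require $q-1$ to be divisible by a power of two that is at least $\max\{d,N\}$. Linnik's theorem [22] states that the least prime congruent to $1$ modulo $Q$ is $Q^{O(1)}$. Hence field elements of logarithmic length suffice.

In $\mathcal{CFE}$, set $h=\lceil M/k\rceil$ and $\beta=1/(2d_{\max}+1)$. For an overall false alarm level $\delta$, run checkpoint $i$ with error parameter $\delta_i=\delta/(4i^2)$. By Theorem 1 below, its duration is polynomial in $i$. Choose $i_0\ge1$ so that each certification ends before the next begins.

To set the threshold, fix $0<\tau<1/2$ and let $\overline{\mathbf w}_t$ stack the $\overline w_n(t)$. By [1, Lemma 5], for every $C_0>0$,
$$\mathbb P\Big(\sup_{t\ge0}(t+1)^\tau\|\overline{\mathbf w}_t\|>C_0\Big)\le\frac{\sum_n\operatorname{trace}\Sigma_n}{C_0^2}\sum_{j\ge1}j^{-2(1-\tau)}. \tag{5}$$
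Choose $C_0$ so that the right side is at most $\delta/2$.

Without adversaries, the stacked error of (2) obeys
$$\mathbf e_{t+1}=(I-J)\mathbf e_t+\beta D_H^T\overline{\mathbf w}_t,\qquad J=\beta(\mathcal L+D_H^TD_H).$$
Here $\mathcal L$ is the direct sum of the Laplacians of the sets $V_j$, and $D_H$ is block diagonal with blocks $H_n$ restricted to the columns $\mathcal I_n$. A null vector of $J$ is constant on each $V_j$, so it comes from a vector annihilated by every $H_n$, and is therefore zero. Thus $0\prec J\preceq I$.

Since $\|\mathbf e_0\|\le\eta\sqrt N$, there is a computable $C_1$ such that $\|\mathbf e_t\|\le C_1(t+1)^{-\tau}$ for all $t$, outside the event in (5). We set
$$\gamma_t=(C_0+C_1+\sqrt k)(t+1)^{-\tau}.$$

## IV. Performance Analysis

### A. Cost of Certification

**Theorem 1.** *Under Assumption 2, for every $h\le N$ and $0<\delta<1$, the certification step is $(h,\delta)$-secure. Its cost is*
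$$O\Big(kb+k\,\frac Nh\,\log^3\frac{NMb}\delta\Big).$$
*With one field element per link and round, it takes $\widetilde O\big(k(D+b+N/h)\big)$ rounds.*

Theorem 1 asks nothing of the normal agents beyond connectivity and number. They may form a single long path, and the running time still depends only on the diameter bound $D$. The proof rests on the following lemma, which is proved in the appendix.

**Lemma 1.** *With the parameters (4), the folding test has two properties.*

1. *If $\mathcal A=\emptyset$, the claims lie on a polynomial of degree less than $d$, and the exchanged values are correct, then a flag is raised with probability at most $\delta$.*
2. *If the claims held by a connected set $\mathcal S$ of at least $h$ normal agents do not fit degree $d$, then $\mathcal S$ raises a flag with probability at least $1-\delta$.*

*Proof (Theorem 1).* The points $z_j$ are $d$ distinct elements. A collection of claims therefore fits degree $d$ exactly when it gives no component two values. Security follows from Lemma 1 once we show how to perform the exchanges when $\mathcal A=\emptyset$.

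After $i$ folds, a claim on component $j$ sits at $z_j^{2^i}$. By the bit reversal, this point depends only on the dyadic block of length $2^i$ containing $j$, and its negative belongs to the sibling block. Each block thus has one value, known to the owners of all its components. A block consisting only of appended components has value zero.

Consider a block of length $2^{i+1}$, and the portion of the tour from its first owner to its last owner. This portion spans a subtree of diameter at most $2D$ that contains all owners in the block. Portions belonging to different blocks share no step, and the tour crosses each tree link twice. Hence a link lies in at most two of these subtrees.

One owner from each half of the block broadcasts the value of that half over the subtree. The owner of each $j$ then forwards the sibling value over the tree of $V_j$. A link lies in at most $k$ of the latter trees.

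An exchange of vectors of dimension $a$ therefore uses $O(ka)$ elements per link and $O(k(D+a))$ rounds. The dimension is $O(1+b/\log q)$ at the first level and $\kappa$ afterward. The total cost is $O(kb+km\kappa\log q)$, and (4) gives the stated bounds. ∎

### B. Performance of $\mathcal{CFE}$

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal{CFE}$ satisfies the following.*

1. *If $\mathcal A=\emptyset$, the probability that a flag is ever raised is at most $\delta$.*
2. *Let $\mathcal S$ be a connected, globally observable set of normal agents. Under any attack, almost surely, either $\mathcal S$ raises a flag or*
$$|\widehat x_{n,j}(t)-\theta^*_j|=O(t^{-\tau})\qquad\text{for all }n\in\mathcal S,\ j\in\mathcal I_n .$$
3. *Up to time $T$, detection adds $\widetilde O(k^2N/M)$ bits per link to the recursion (2). The hidden factor is also polylogarithmic in $T$ and $\eta$.*

Parts 1 and 2 give the guarantee of $\mathcal{FRDE}$ under the same condition on the normal agents. For a field with $k=O(1)$ and $M=\Omega(N)$, the added communication is polylogarithmic in both the size of the network and the time horizon.

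*Proof.* Suppose that $\mathcal A=\emptyset$. All certifications succeed except with probability $\sum_i\delta_i<\delta/2$. Outside the event in (5), the noise, the estimation error, and the rounding contribute at most $C_0$, $C_1$, and $\sqrt k$ times $(t_i+1)^{-\tau}$ to the left side of (3). Clipping does not increase the error. This proves part 1.

If $\mathcal S$ is globally observable, each component belongs to $\mathcal I_n$ for some $n\in\mathcal S$. Therefore $|\mathcal S|\ge\lceil M/k\rceil=h$, and Theorem 1 applies at each checkpoint, conditionally on the past. By the Borel–Cantelli lemma, almost surely, either $\mathcal S$ raises a flag or, for all large $i$, its outputs are restrictions of one vector $\xi^{(i)}\in\mathbb R^M$. If no flag is raised, (3) then gives
$$\lambda_{\min}\Big(\sum_{n\in\mathcal S}H_n^TH_n\Big)\|\xi^{(i)}-\theta^*\|^2\le\sum_{n\in\mathcal S}\big(\gamma_{t_i}+\|\overline w_n(t_i)\|\big)^2 .$$
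By (5), the right side is almost surely $O(t_i^{-2\tau})$. The estimate reported at a large time $t$ comes from a checkpoint $t_i\ge t/4$, which proves part 2.

Part 3 follows from Theorem 1, because there are $O(\log T)$ checkpoints, each with $b=O(\log(2+\eta T))$. ∎

### C. Auditing Arbitrary Computations

The folding test is not tied to linear models or to the recursion (2). A *computation* is a Boolean circuit of two-input NAND gates whose gates and input bits are divided among the agents, at most $L$ to each. It may describe a finite-precision run of a distributed algorithm, or a centralized algorithm spread over the network. After an unprotected run, each agent holds its input bits and a value for each wire of its gates.

Let $\rho$ be the number of rounds that suffices to route any permutation of the agents, known in advance, with one field element per link and round. Then $\rho=O(\log^2N)$ on expanders of bounded degree and $\rho=O(\sqrt N)$ on square grids [20].

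**Theorem 3.** *For $h\ge4$, every computation has an audit of $\widetilde O(\rho LN/h)$ rounds with the following properties.*

1. *If $\mathcal A=\emptyset$, a flag is raised with probability at most $\delta$.*
2. *Let $\mathcal S$ be a connected set of at least $h$ normal agents. With probability at least $1-\delta$, either $\mathcal S$ raises a flag, or some choice of the inputs outside $\mathcal S$ makes the circuit produce every value held in $\mathcal S$.*

When $\mathcal S$ is the set of all normal agents, an undetected attack can therefore accomplish only what false measurements sent to a trusted fusion center could. The false measurements may depend on all data in the audited run. On an expander with a connected constant fraction of normal agents, the audit takes $\widetilde O(L)$ rounds.

*Proof.* *The table.* Treat an input bit $x$ as a gate with wire values $(x,x,1-x)$. Let $d$ be the largest power of two with $2d\le h$. Arrange all wire values in a table with $d$ columns, assigning at most $\lceil N/d\rceil$ agents to each column. A gate occupies rows $4j,4j+1,4j+2$ of its agent's column, for some $j$. Fill unused triples with $(0,0,1)$ and the remaining cells with $0$. The number of rows can be taken to be a power of two of size $O(LN/h)$.

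Let $\sigma$ be a permutation of the cells whose cycles are the sets of cells carrying the same wire. A table describes a correct evaluation of the circuit if its entries are bits, each triple satisfies the NAND relation, and it is invariant under $\sigma$.

By Beneš's theorem [21], a permutation of $2^\nu$ cells is a product of $2\nu-1$ stages, each of which only swaps cells whose addresses differ in one prescribed bit. Apply the stages of $\sigma$ to obtain tables $0,1,\dots,2\nu-1$, and identify the last table with the first.

*The identities.* Let $\zeta$ have order $d$. Let $f_{i,j}$ be the polynomial of degree less than $d$ whose value at $\zeta^x$ is the entry of table $i$ in row $j$ and column $x$. The conditions above say that the following polynomials vanish at all powers of $\zeta$:
$$f_{0,j}^2-f_{0,j},\qquad f_{0,4j+2}-1+f_{0,4j}f_{0,4j+1},$$
$$f_{i,j}(X)-\sum_{j',e}\chi_{i,j,j',e}(X)\,f_{i-1,j'}(\zeta^eX).$$
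Each sum has at most three terms, with $e\in\mathcal E=\{0,\pm1,\pm2,\pm4,\dots,\pm d/2\}$. The polynomials $\chi$ have degree less than $d$ and interpolate the indicators that specify stage $i$. They depend only on the circuit.

Each listed polynomial $\Phi$ has degree less than $2d$. Hence it vanishes at all powers of $\zeta$ exactly when
$$\Phi(X)=(X^d-1)\,Q_\Phi(X) \tag{6}$$
for some $Q_\Phi$ of degree less than $d$. Let $F$ stack all the $f_{i,j}$ and $Q_\Phi$. Its dimension is $\widetilde O(LN/h)$.

*The audit.* Let $\mathbb L$ be the multiplicative subgroup of order $2^{\lceil\log_2N\rceil}$. During setup, give the agents distinct points $z_n\in\mathbb L$ and the values $\chi(z_n)$. Agent $n$, assigned to column $x$, is sent $F(\zeta^x)$ and $F(\zeta^ez_n)$ for all $e\in\mathcal E$. It raises a flag unless its own wire values appear in their cells in $F(\zeta^x)$ and every identity (6) holds at $z_n$. The folding test is then run on all these evaluations. Part 1 follows from Lemma 1.

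Suppose that $\mathcal S$ raises no flag and its claims lie on a polynomial $\widetilde F$ of degree less than $d$. Each identity (6), formed from $\widetilde F$, has degree less than $2d$ and holds at $|\mathcal S|\ge2d$ points. It therefore holds identically. So table $0$ of $\widetilde F$ is a correct evaluation of the circuit, and it contains the values held in $\mathcal S$. Lemma 1 now gives part 2.

*The cost.* Assign each point of $\mathbb L$ to a keeper, with at most two points per agent. The agents send their wire values to the keepers of their columns' points. The keepers apply the stages of $\sigma$ and compute $F$ on $\mathbb L$ by fast Fourier transforms of length at most $|\mathbb L|$.

After $i$ folds, the keeper of $z$ holds the current polynomial's value at $z^{2^i}$. It obtains the value at $-z^{2^i}$ from the keeper of $z\zeta_i$, where $\zeta_i$ has order $2^{i+1}$. Values needed by all agents of a column are distributed by repeated doubling.

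In all, there are polylogarithmically many phases. In each, every agent sends and receives $\widetilde O(LN/h)$ elements in a pattern known in advance. By bipartite edge coloring, such a phase splits into $\widetilde O(LN/h)$ partial permutations. ∎

## V. Lower Bounds

Both lower bounds use the following network $G_M$, where $M=2^r$. The de Bruijn graph on $\{0,1\}^r$ joins two distinct strings when one results from the other by deleting the first bit and appending a bit. Take two copies of it, called *sides* 1 and 2. Join the two copies $x^1$ and $x^2$ of each string $x$ through a *relay* $x^0$.

Agent $x^1$ measures a bit $\theta_x$ without noise and owns it, and $V_x=\{x^1,x^0,x^2\}$. Thus $k=b=1$, and one bit per link suffices without adversaries. Here a failure of certification is an estimation error: with no flag raised, a normal agent outputs a wrong value for a component that a normal agent connected to it measures exactly.

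### A. Deterministic Protocols

**Proposition 1.** *On $G_M$, every deterministic $(2M+1,\delta)$-secure protocol with $\delta<1$ has cost at least $M$. This holds even if security is required only for globally observable sets.*

*Proof.* Let all relays except one, $o^0$, be adversarial. The $2M+1$ normal agents are connected and globally observable. If the cost is less than $M$, two parameters $\theta\ne\theta'$ produce the same attack-free transcript on the link from $o^0$ to $o^2$.

Let $\theta$ be the true parameter. The adversaries replay the run for $\theta$ toward side 1 and the run for $\theta'$ toward side 2. By induction on time, side 1 and $o^0$ see the first run, and side 2 sees the second. No flag is raised, and side 2 outputs $\theta'$. ∎

### B. Randomized Protocols

**Theorem 4.** *Let $K\ge4$ be a power of two, and let $N\ge3K^4+Kh$. There is a network of $N$ agents, with maximum degree at most $6$, diameter $O(\log N)$, and $k=b=1$, on which the cost $C$ of every $(h,1/10)$-secure protocol satisfies*
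$$5C+3>\frac{K}{250\,(4\log_2K+1)^2}.$$

For $N^{3/4}\le h\le N/8$, we may take $K\ge N/(4h)$. This gives $C=\Omega\big((N/h)/\log^2(N/h)\big)$, which matches Theorem 1 up to logarithmic factors. For smaller $h$, the bound is $\Omega(N^{1/4}/\log^2N)$. The number of rounds and the local computation are unrestricted.

If a trusted source supplied fresh common coins, Theorem 1 would hold with $\kappa=1$, and the cost on this network would be polylogarithmic for every $h$. So no argument that allows public randomness can prove Theorem 4. Instead, we splice two random executions, and show that the normal agents' own coins are unlikely to expose the splice.

*The network.* Put $M=K^4$ and $\ell=r+1=4\log_2K+1$. For $0\le\nu<K$, let $g_\nu$ be the $\log_2K$ binary digits of $\nu$ followed by zeros. Attach to each agent $g_\nu^1$ of $G_M$ a balanced binary tree of at least $h$ agents with empty interest sets, so that there are $N$ agents in all.

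Fix an $(h,1/10)$-secure protocol of cost $C$. For the analysis, merge each tree with $g_\nu^1$ into one agent, which raises a flag if any of its members does. Every agent now has at most five links.

*Executions and influence.* Let $\theta$ be uniform on $\{0,1\}^M$. Write an attack-free execution as a sequence of bits $\omega=(\omega_1,\omega_2,\dots)$, called *moves*. The measured bits come first, then the transmitted bits in time order, and then the outputs and flags. Each move is made by one agent.

The *record* $X_n$ consists of the moves that $n$ makes or receives. It has at most $\Gamma=5C+3$ bits. We write $X_Z$ for the records of a set $Z$. For a random variable $Y$ defined jointly with $\omega$, the *influence* of $n$ on $Y$ is
$$\iota_n(Y)=\sum_{i:\ n\text{ makes move }i}\mathsf I(\omega_i;Y\mid\omega_{<i}).$$
Influences are nonnegative, and the chain rule gives
$$\sum_n\iota_n(Y)=\mathsf I(\omega;Y)\le\mathsf H(Y). \tag{7}$$

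The next lemma turns a splice into an attack. Its proof, and that of Lemma 3, appear in the appendix.

**Lemma 2.** *Let $Z$ be a set of agents and, for $s=1,2$, let $T_s$ be a subset of side $s$. Draw $\omega$, and then draw $\omega'$ from the conditional law of an execution given $X_Z$. Denote the records of $\omega'$ by $X'$. Let $\mathcal S_s\subseteq Z\cup T_s$, and let $\mu$ be the law of $(X_{\mathcal S_1},X'_{\mathcal S_2})$.*

1. *The agents outside $\mathcal S_1\cup\mathcal S_2$ have an attack under which the records of $\mathcal S_1\cup\mathcal S_2$ have a law $\widetilde\mu$ with*
$$\mathrm{KL}(\mu\|\widetilde\mu)\le\sum_{n\in\mathcal S_1}\iota_n(X'_{T_2})+\sum_{n\in\mathcal S_2}\iota_n(X'_{T_1}). \tag{8}$$
2. *For every $Z'\subseteq Z$, every set of agents $\mathcal X$, and $s=1,2$,*
$$\sum_{n\in\mathcal X}\iota_n(X'_{T_s})\le\sum_{n\in\mathcal X}\iota_n(X_{Z'})+\mathsf I(X_{T_s};X_Z\mid X_{Z'}). \tag{9}$$

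*A random set of normal agents.* For strings $x$ and $y$, let $[x,y]_s$ be the walk on side $s$ that shifts in the bits of $y$. Its vertex in position $i$, for $0\le i\le r$, consists of the last $r-i$ bits of $x$ followed by the first $i$ bits of $y$. If $x$ and $y$ are independent and uniform, each of these $\ell$ vertices is uniform.

Draw the following uniformly and independently: strings $o$, $u$, and $p^s_0,\dots,p^s_{K+1}$; lengths $t_s\in\{1,\dots,K\}$; and indices $i_s,\nu\in\{0,\dots,K-1\}$. Let
$$A_s(t)=\bigcup_{i=1}^{t}[p^s_{i-1},p^s_i]_s .$$
Define

- the *stems* $O_s=[o,p^s_0]_s$;
- the *arms* $A_s=A_s(t_s)$;
- the *tips* $T_s=[p^s_{t_s},u]_s$;
- the *branches* $B_\nu=[o,g_\nu]_1$, with $B$ the union of all $K$ branches.

The normal agents will be $\mathcal S=\mathcal S_1\cup\mathcal S_2$, where
$$\mathcal S_1=\{o^0\}\cup B_\nu\cup O_1\cup A_1\cup T_1,\qquad \mathcal S_2=O_2\cup A_2\cup T_2 .$$
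This set is connected and contains $u^1$ and $u^2$. It includes one tree, so it represents at least $h$ agents.

For $s=1,2$, also draw $K$ independent copies of the random set $A_s(K+1)$. Let $U$ be the union of the first $i_1$ copies on side 1 and the first $i_2$ copies on side 2. Put
$$Z_s=U\cup A_s,\qquad Z=Z_1\cup Z_2\cup O_1\cup O_2\cup B\cup\{o^0\}.$$
Then
$$|Z|\le(2K^2+3K+1)\ell\le3K^2\ell. \tag{10}$$
The set $Z$ depends on neither $u$ nor $\nu$.

Below, information quantities are computed with all these sets fixed, and $\mathbb E$ averages over the sets. The second lemma says that, given the records of $Z_s$, the rest of $Z$ reveals little about the tip $T_s$.

**Lemma 3.** *For $s=1,2$, $\ \mathbb E\,\mathsf I(X_{T_s};X_Z\mid X_{Z_s})\le4\ell\Gamma/K$.*

*Proof (Theorem 4).* Let $\varepsilon=\ell^2\Gamma/K$, and suppose that $\varepsilon\le1/250$. Apply Lemma 2 to the sets above. We bound (8) by summing over positions in the walks. Counting an agent more than once only increases the sum.

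First, consider a position $i\ge\log_2K$ of the branch $B_\nu$. The vertex in this position determines $\nu$, and the joint law of $(\omega,X'_{T_2})$ does not depend on $\nu$. By (7), the influence of this vertex on $X'_{T_2}$, averaged over $\nu$, is at most $\mathsf H(X'_{T_2})/K\le\ell\Gamma/K$. These positions contribute at most $\varepsilon$ in total.

Second, consider all other positions, counting $o^0$ as one of them. There are at most $(2K+5)\ell\le4K\ell$. For those of $\mathcal S_1$, apply (9) with $s=2$ and $Z'=Z_2$. For those of $\mathcal S_2$, apply it with $s=1$ and $Z'=Z_1$.

Given $t_1$ and $t_2$, the vertex in each of these positions is uniform on a set of $M$ agents and independent of the corresponding $Z'$. For the early positions of the branch, this uses the uniformity of $\nu$. By (7) and (10), the expected influence of such a vertex on $X_{Z'}$ is at most $3K^2\ell\Gamma/M$. Together with Lemma 3 and $\ell\ge9$, this yields
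$$\mathbb E\,\mathrm{KL}(\mu\|\widetilde\mu)\le\varepsilon+4K\ell\cdot\frac{3K^2\ell\Gamma}{K^4}+\frac{8\ell\Gamma}K\le14\varepsilon. \tag{11}$$

Third, we show that the splice often contains an error. The bits of $\theta$ are independent, and $u$ is independent of $Z$. Therefore
$$\mathbb E\,\mathsf I(\theta_u;X_Z)\le\frac{\mathbb E\,\mathsf H(X_Z)}M\le\varepsilon .$$
Let $\pi=\mathbb P(\theta_u=1\mid X_Z)$. Given $X_Z$, the bits $\theta_u$ and $\theta'_u$ of the two executions differ with probability $\frac12-2(\pi-\frac12)^2$. By Pinsker's inequality, they differ with overall probability at least $\frac12-\varepsilon$.

Each of $\omega$ and $\omega'$ is distributed as an attack-free execution. Each therefore has correct outputs and no flags with probability at least $9/10$. Call it a *success* if $\mathcal S$ raises no flag while $u^1$ and $u^2$ output different values. Under $\mu$, the average probability of success is at least $\frac12-\varepsilon-\frac2{10}$.

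By (11) and the inequalities of Pinsker and Jensen, the average total variation distance between $\mu$ and $\widetilde\mu$ is at most $\sqrt{7\varepsilon}$. The attack thus succeeds with average probability at least
$$0.3-\varepsilon-\sqrt{7\varepsilon}>0.12 .$$
Hence it succeeds with probability greater than $1/10$ for some fixed choice of the sets and of $\theta$. This contradicts $(h,1/10)$-security. ∎

## VI. Conclusion

Adversary detection does not require agents to exchange the whole parameter. When each agent estimates a bounded number of components, its worst-case cost per link is the reciprocal of the fraction of connected normal agents, up to logarithmic factors, whenever that fraction is at least $N^{-1/4}$. For large, locally sensed fields, global observability makes this fraction a constant, and so makes detection inexpensive as well as possible.

Several questions remain open. For $h<N^{3/4}$, our bounds leave a gap between $N^{1/4}$ and $N/h$. The lower bound concerns a worst-case graph, and its adversary observes the traffic between normal agents. Planar networks or private links may allow a lower cost. Our algorithms also rely on synchrony and on a fixed set of adversaries.

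## Appendix

### A. Proof of Lemma 1

In the setting of part 1, the claims at every level lie on the current polynomial, which is constant after level $m$. A flag can therefore arise only if some level has more than $\kappa$ volunteers. Their expected number is at most $\kappa/6$. By the Chernoff bound, this happens at a given level with probability at most $(e/6)^\kappa\le e^{-\lambda}=\delta/(2m)$. Part 1 follows.

For part 2, consider a level at which the claims $(z_\alpha,v_\alpha)$ of $\mathcal S$ do not fit the current degree $d$. Condition on everything up to the end of the exchange. Let
$$\mathcal C=\big\{(g(z_\alpha^2))_\alpha:\ g\in\mathbb F[X],\ \deg g<d/2\big\},$$
which is a linear space of vectors indexed by the claims. For $0\le i<2a$, let $\psi_i$ be the vector that lists coordinate $i$ of (1) over these claims.

Suppose that every $\psi_i$ belonged to $\mathcal C$. The two halves of (1) would then equal $g_e(z_\alpha^2)$ and $g_o(z_\alpha^2)$ for vector polynomials $g_e,g_o$ of degree less than $d/2$. This would give $v_\alpha=g_e(z_\alpha^2)+z_\alpha g_o(z_\alpha^2)$, and the claims would fit degree $d$.

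Hence some linear functional vanishes on $\mathcal C$ but not on every $\psi_i$. Applying it to $\sum_ic^i\psi_i$ gives a nonzero polynomial in $c$ of degree less than $2a$. So fewer than $2a$ elements $c$ satisfy $\sum_ic^i\psi_i\in\mathcal C$.

The set $\mathcal S$ has no volunteer with probability at most $e^{-\lambda}$. Otherwise, its volunteer of least index draws one of these exceptional elements with probability at most $2a/q$. Suppose that neither event occurs and that $\mathcal S$ raises no flag. By connectivity, all members of $\mathcal S$ hold the same list, and it contains that volunteer's element. The corresponding coordinate of the folded claims forms a vector outside $\mathcal C$. The new claims therefore do not fit degree $d/2$, whatever the other entries of the list are.

By (4), the two events have total probability at most $\delta/m$ at each level. So, except with probability $\delta$, either a flag is raised during the $m$ levels or the final claims of $\mathcal S$ are not all equal. In the latter case, connectivity ensures that the final comparison raises a flag. ∎

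### B. Proof of Lemma 2

Coins are independent across agents, so the probability of a history is a product of one factor per agent, each depending only on that agent's record. Consequently, the conditional law $\pi_i$ of move $i$ given the earlier moves depends only on the earlier part of its maker's record. For a normal agent, this law is unchanged under any attack that chooses its bits using earlier moves and independent randomness.

The two executions agree on the records of $Z$, and no link joins $T_1$ to $T_2$. The records $(X_{\mathcal S_1},X'_{\mathcal S_2})$ therefore agree on every link that they share. They define a single sequence $\widetilde\omega$, consisting of the moves made or received by the normal agents.

The adversaries draw each of their bits $\widetilde\omega_i$ from $\mu(\,\cdot\mid\widetilde\omega_{<i})$, and act arbitrarily after a history of $\mu$-probability zero. Their factors cancel in the likelihood ratio, so
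$$\mathrm{KL}(\mu\|\widetilde\mu)=\sum_{i\text{ made by a normal agent}}\mathbb E_\mu\log_2\frac{\mu(\widetilde\omega_i\mid\widetilde\omega_{<i})}{\pi_i(\widetilde\omega_i\mid\widetilde\omega_{<i})}.$$

Suppose that move $i$ is made in $\mathcal S_1$. Its maker's record comes from $\omega$, so the corresponding term equals
$$\mathsf H(\omega_i\mid\omega_{<i})-\mathsf H(\omega_i\mid\widetilde\omega_{<i}).$$
Since $\widetilde\omega_{<i}$ is a function of $(\omega_{<i},X'_{T_2})$, the term is at most $\mathsf I(\omega_i;X'_{T_2}\mid\omega_{<i})$.

For a move made in $\mathcal S_2$, the same argument gives the bound $\mathsf I(\omega'_i;X_{T_1}\mid\omega'_{<i})$. This equals $\mathsf I(\omega_i;X'_{T_1}\mid\omega_{<i})$, because the two executions are exchangeable. Summing proves (8).

For (9), observe that
$$\mathsf I(\omega_i;X'_{T_s}\mid\omega_{<i})\le\mathsf I(\omega_i;X_{Z'}\mid\omega_{<i})+\mathsf I(\omega_i;X'_{T_s}\mid\omega_{<i},X_{Z'}).$$
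The last terms are nonnegative, and their sum over all moves is $\mathsf I(\omega;X'_{T_s}\mid X_{Z'})$. Given $X_Z$, the variable $X'_{T_s}$ is independent of $\omega$ and has the conditional law of $X_{T_s}$. The sum therefore equals $\mathsf I(X_Z;X_{T_s}\mid X_{Z'})$. ∎

### C. Proof of Lemma 3

Let $W=A_{3-s}\cup O_{3-s}\cup B\cup\{o^0\}$, so that $Z=Z_s\cup O_s\cup W$. The set $W$ has at most $3K\ell$ elements and is independent of $(U,t_s,p^s_0,\dots,p^s_{K+1})$. Put $Y=X_{O_s\cup W}$.

Neither $u$ nor $p^s_{t_s+1}$ enters the definition of $Z$ or $Z_s$. We may therefore replace $u$ by $p^s_{t_s+1}$ without changing the expectation in the lemma. After this replacement, $A_s\cup T_s=A_s(t_s+1)$, and
$$\mathsf I(X_{T_s};X_Z\mid X_{Z_s})=\mathsf I(X_{A_s(t_s+1)};Y\mid X_U)-\mathsf I(X_{A_s(t_s)};Y\mid X_U).$$
The average over $t_s$ telescopes. Since $\mathsf H(X_{O_s})\le\ell\Gamma$, we obtain
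$$\mathbb E\,\mathsf I(X_{T_s};X_Z\mid X_{Z_s})\le\frac1K\Big(\ell\Gamma+\mathbb E\,\mathsf I(X_{A_s(K+1)};X_W\mid X_U)\Big).$$

In the last expectation, $A_s(K+1)$ is independent of $(W,U)$. We may replace it by copy number $i_s+1$, the first copy on side $s$ that is not used in $U$. By the chain rule, the average over $i_s$ is then at most $\mathsf H(X_W)/K\le3\ell\Gamma$. Substituting this bound proves the lemma. ∎
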